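\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\date{}

\begin{document}

\begin{flushleft}
{\Large\bf The least inspection needed to govern the commons in a spatial feedback-evolving game}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Punishment protects a common resource only if somebody keeps watch, and watching is costly. We ask how little inspection suffices in the feedback-evolving game of Chen and Szolnoki when its timing is chosen freely. Inspection is uniform in space and may be raised to certain detection, and the fine outweighs the gain from defecting. In a well-mixed population, keeping defection rare takes an average inspection bounded away from zero. We prove that this fails on the lattice $\Z^d$. If pools are immobile, defectors deplete them, and players copy only more successful neighbors, then short crackdowns keep defection rare at an average inspection that vanishes with the rate $\mu$ of spontaneous violations.

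For a basic model with one pool per player we also prove lower bounds. On every infinite vertex-transitive graph, for moderate resource growth and $\mu=0$, the least cumulative inspection that keeps the mean size of an outbreak bounded is, up to constants, the logarithm of the mean size it would reach without inspection. On $\Z^d$, $d\ge2$, this is zero below an explicit percolation threshold for the growth rate, and of order $\log t$ above it. For small $\mu>0$ and schedules that must work from every starting time, the least average inspection is of order $\mu$ below the threshold and $\mu^{1/(d+1)}$, up to a logarithm, above it. If the resource grows too fast for defectors to deplete it, the average inspection cannot vanish.

\section*{Author summary}

People copy those who over-harvest only while over-harvesting pays. When the resource is local, an established violator sits on an exhausted pool and attracts no followers, so the temptation is confined to the edge of an outbreak. We show that a regulator on a lattice can exploit this. Provided that violations seldom start by themselves and a caught violator loses money, rare campaigns of complete inspection keep nearly everybody within the quota. In our basic model the saving needs both spatial structure and a resource that violators can exhaust. A rapidly growing resource, although it is never lost, is the most expensive kind to keep under cooperative use.

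\section*{Introduction}

Fisheries, pastures and forests are prone to overuse, because the gain from taking more is private while the damage is shared \cite{hardin}. Communities that avoid this outcome usually monitor their members and sanction violations \cite{ostrom}. The incentive to violate is not constant, however. It depends on the stock, which in turn depends on past behavior. Feedback-evolving games describe this loop \cite{weitz,tilman}.

Chen and Szolnoki \cite{cs} added inspection and fines to such a game with a logistic resource, and found three regimes in a well-mixed population. A slowly growing resource is lost whatever the fine, a rapidly growing one is never lost, and for moderate growth the surviving stock depends on enforcement. They kept the inspection probability constant, and left open the case in which interactions and feedback are local. Later spatial studies, without inspection, showed by simulation that locality can change the outcome \cite{lin,ydchen}.

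The cost of enforcement has been studied separately. Cheapest incentives are known for games with fixed payoffs, in well-mixed populations \cite{wang19,duong} and on regular networks \cite{wang23}. Concentrating effort in pulses is an old idea in policing \cite{sherman} and vaccination \cite{agur}. For a mean-field network epidemic, pulses save a constant fraction of the effort \cite{liu}.

Here we ask how much inspection a spatial commons needs, and find that pulses can save all but a vanishing fraction of it. We prove this on $\Z^d$ for a broad class of models with immobile, depletable pools. For a basic model we then bound the cost from below over all spatially uniform schedules, which determines its order against a single outbreak and its exponent under recurrent violations. We use the classical representation of an epidemic by first-passage percolation \cite{kuul,cox} and the block method \cite{durrett}. The time scale $\mu^{-1/(d+1)}$ is familiar from nucleation and growth \cite{ds}. Volume growth also governs the firefighter problem \cite{dyer}, but there the defender sees the fire and chooses where to act.

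\section*{Materials and methods}

We measure the stock $y$ in units of the carrying capacity. As in \cite{cs}, $r$ is the growth rate, $e_c<e_d$ are the harvesting rates of cooperators and defectors, and $\beta$ is the fine. A defector gains $ay$ over the legal quota, where $a=\alpha b_m$ in the notation of \cite{cs}. We put
\[
g=e_d-e_c,\qquad y_c=1-e_c/r ,
\]
so that $y_c$ is the stock under full cooperation. We assume $\beta>ay_c$, so a caught defector loses.

A \emph{schedule} is a measurable function $p:[0,\infty)\to[0,1]$, giving the detection probability at all sites. Its cumulative cost is $I(t)=\int_0^t p(s)\,ds$. A \emph{rest} is a period with $p=0$, and a \emph{crackdown} is a period with $p=1$. Players imitate at a relative speed $\nu>0$. Cooperators also try defection spontaneously at rate $\mu\ge0$, and keep it if they are not caught. In a well-mixed population the fraction $x$ of cooperators and the stock obey
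\begin{equation}\label{mf}
\dot x=\nu x(1-x)(p\beta-ay)-\mu(1-p)x,\qquad
\dot y=y\,[\,r(1-y)-e_c-g(1-x)\,].
\end{equation}
For $\nu=1$, $\mu=0$ and constant $p$, this is the system of \cite{cs}.

\paragraph{The basic model.}
Let $G$ be an infinite connected vertex-transitive graph of finite degree $\Delta$, with a root $o$. Let $V(L)$ be the size of a ball of radius $L$. Each site holds a pool and a player, who may stand for a community with a common norm. Write $D_t$ for the set of defectors. The pool at $v$ follows the second equation of (\ref{mf}), with $x=0$ if $v\in D_t$ and $x=1$ otherwise. Strategies change at the rates
\begin{equation}\label{rates}
\begin{aligned}
\text{cooperator $v$ defects:}&\quad (1-p)\Big[\mu+\nu a\sum_{w\sim v,\ w\in D_t}y_w\Big],\\
\text{defector $v$ cooperates:}&\quad \nu p\,(\beta-ay_v)\,\#\{w\sim v: w\notin D_t\}.
\end{aligned}
\end{equation}
Thus two neighbors with different strategies look at the defector's gain over the quota of its own pool, net of any fine. They move to the better strategy at a rate proportional to the difference. With one shared pool and random partners, this rule gives (\ref{mf}). Unless stated otherwise, all stocks start at $y_c$. They then remain in $(0,y_c]$.

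\paragraph{Local models.}
Our first theorem needs much less. Place a player and a stock $y_v\in[0,1]$ at each site of $\Z^d$, and use the maximum norm. Strategies change at bounded rates, and the process is built as usual by thinning independent Poisson clocks. We call the model \emph{local} if there are positive constants $R,\kappa,\Gamma,\gamma,\lambda$, independent of $\mu$, with the following properties.
\begin{enumerate}
\item[(L1)] Always $\dot y_v\le ry_v$. If all players within distance $R$ of $v$ defect, then $\dot y_v\le-\kappa y_v$.
\item[(L2)] In a rest, a cooperator at $v$ defects at rate at most $\mu+\Gamma\max_{|w-v|\le R}y_w^{\gamma}$. The rate is at most $\mu$ if there is no defector within distance $R$.
\item[(L3)] In a crackdown no cooperator defects, and a defector with a cooperating nearest neighbor turns cooperator at rate at least $\lambda$.
\end{enumerate}
The basic model on $\Z^d$ is local when $r<e_d$, with $\kappa=e_d-r$ and $\lambda=\nu(\beta-ay_c)$.

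So is the direct lattice analogue of the simulations in \cite{cs}. There, each pool is shared by a site and its $2d$ neighbors, and follows (\ref{mf}) with $x$ the fraction of cooperators among its users. A player's payoff is the total catch, minus the fine if caught. Players copy a better paid neighbor at a rate proportional to the payoff difference. Conditions (L1)--(L3) hold if $r<e_d$ and $\beta$ exceeds the largest gross payoff. The catch may also be passed through any nonnegative H\"older continuous production function that vanishes at zero.

\paragraph{Two goals.}
For $\mu=0$, start from the single defector $o$ and put $M(t)=\E|D_t|$. A schedule is \emph{stabilizing} if $\sup_tM(t)<\infty$. This is the network counterpart of linear stability of full cooperation.

For $\mu>0$, a schedule is \emph{$\varepsilon$-safe} if, whenever the system is started from full cooperation at some time $s\ge0$, every site defects with probability at most $\varepsilon$ at every later time. The least average inspection is
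\[
J_\varepsilon(\mu)=\inf\Big\{\limsup_{t\to\infty}I(t)/t:\ p\text{ is $\varepsilon$-safe}\Big\}.
\]
Safety protects the resource. For a logistic pool, $\frac{d}{dt}\log y=r(y_c-y)-g(1-x)$, and $y$ never exceeds its initial value $y_c$. Integration shows that under an $\varepsilon$-safe schedule
\begin{equation}\label{stock}
\frac1t\int_0^t\E\,y(s)\,ds\ \ge\ y_c-\frac{g\varepsilon}{r}.
\end{equation}

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the graph and the fixed parameters, but not on $t$ or $\mu$.

\section*{Results}

If $r\le e_c$, even cooperators exhaust their pools and no schedule helps. This is the slow regime of \cite{cs}. From now on we assume $r>e_c$.

\subsection*{Well-mixed population}

We begin with the benchmark. Here $\varepsilon$-safety means $1-x\le\varepsilon$, with $\varepsilon<1$.

\begin{proposition}
In system (\ref{mf}) with $\mu=0$, the linearized fraction of defectors near $[1,y_c]$ stays bounded if and only if $\beta I(t)\ge ay_ct-O(1)$. For every $\mu>0$,
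\[
J_\varepsilon(\mu)\ge\frac a\beta\Big(y_c-\frac{g\varepsilon}r\Big).
\]
\end{proposition}

\begin{proof}
Put $z=1-x$. The linearized equation is $\dot z=\nu(ay_c-p\beta)z$, which gives the first claim. For the second, either $p=1$ almost everywhere, or $z>0$ from some time on. In the latter case $\frac d{dt}\log\frac z{1-z}\ge\nu(ay-p\beta)$. Since $z\le\varepsilon$, we get $\beta I(t)\ge a\int_0^ty-O(1)$, and (\ref{stock}) applies.
\end{proof}

So however seldom violations start, no timing makes the average inspection small.

\subsection*{Moderately growing resource pool}

Let $e_c<r<e_d$. On a lattice the conclusion is reversed. The proofs for this subsection are in the SI Text.

\begin{theorem}\label{t:local}
For every local model on $\Z^d$, $d\ge1$, there is a constant $C$ such that, for every $\varepsilon>0$ and all sufficiently small $\mu>0$,
\[
J_\varepsilon(\mu)\le C\mu^{1/(d+2)}\log^2(1/\mu).
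\]
\end{theorem}

The reason is that a defector who outlasts a crackdown almost certainly had no cooperators nearby. The pools around it are then depleted, and they take a time proportional to their period of abuse to recover. Until then nobody copies that defector. Follow-up crackdowns at geometrically increasing intervals therefore keep old outbreaks harmless while they are slowly eroded.

For the basic model we can find the true order of the cost. Let $m(t)$ be the value of $M(t)$ when $p\equiv0$, that is, the mean size of an uninspected outbreak.

\begin{theorem}\label{t:law}
Consider the basic model on any $G$, with $e_c<r<e_d$ and $\mu=0$.
\begin{enumerate}
\item[(a)] Every stabilizing schedule satisfies $I(t)\ge c\log m(t)-c\log\sup_sM(s)$ for all $t$.
\item[(b)] There is a stabilizing schedule with $I(t)\le C\log m(t)$ for all $t$.
\item[(c)] If $m$ is unbounded, the schedule in (b) can be chosen so that $M(t)\to0$ and it also restores the commons. Precisely, let the players initially cooperate independently with any probability $x_0>0$, with any fixed stocks in $(0,y_c]$. Then almost surely each player eventually cooperates forever, and each stock tends to $y_c$.
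\end{enumerate}
\end{theorem}

The function $m$ is governed by percolation. Let $Y(u)$ be the stock of a pool after $u$ time units of defection, so $\dot Y=-Y(e_d-r+rY)$ and $Y(0)=y_c$. Separating variables gives $\int_0^\infty Y=\frac1r\log\frac{g}{e_d-r}$. Hence an uninspected defector ever transmits its strategy to a given neighbor with probability
\begin{equation}\label{q}
q(r)=1-\Big(\frac{e_d-r}{e_d-e_c}\Big)^{\nu a/r}.
\end{equation}
The function $\log\frac g{e_d-r}$ is convex, increasing and zero at $r=e_c$. So $q$ increases strictly from $0$ to $1$ across the moderate regime. Let $q_c$ be the critical probability of bond percolation on $G$. If $q_c<1$, there is a unique $r_*\in(e_c,e_d)$ with $q(r_*)=q_c$. On the square lattice it solves $q(r_*)=1/2$ \cite{kesten}.

\begin{corollary}\label{c:growth}
Consider the basic model with $\mu=0$ on a graph with $q_c<1$.
\begin{enumerate}
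\item[(i)] If $e_c<r<r_*$, the schedule $p\equiv0$ is stabilizing.
\item[(ii)] If $r_*\le r<e_d$ and $V$ grows polynomially, the least cumulative inspection of a stabilizing schedule is of order $\log t$.
\item[(iii)] If $r_*<r<e_d$, a stabilizing schedule with $I(t)=o(t)$ exists if and only if $V$ grows subexponentially. Otherwise every stabilizing schedule has $\liminf I(t)/t>0$.
\end{enumerate}
\end{corollary}

The threshold $r_*$ is also visible under recurrent violations.

\begin{theorem}\label{t:exp}
Consider the basic model on $\Z^d$, $d\ge2$. Fix $r\in(e_c,e_d)$ with $r\ne r_*$, and a sufficiently small $\varepsilon>0$. For all sufficiently small $\mu>0$,
\[
\begin{aligned}
c\mu&\le J_\varepsilon(\mu)\le C\mu &&\text{if } r<r_*,\\
c\mu^{1/(d+1)}&\le J_\varepsilon(\mu)\le C\mu^{1/(d+1)}\log(1/\mu)&&\text{if } r>r_*,
\end{aligned}
\]
where $C$ may depend on $\varepsilon$. The upper bounds are attained by periodic crackdowns.
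\end{theorem}

\subsection*{Rapidly growing resource pool}

If $r>e_d$, every stock stays above $y_d=1-e_d/r>0$. A defector then remains attractive forever, and the saving disappears.

\begin{theorem}\label{t:rapid}
Consider the basic model on any $G$, with $r>e_d$. There is $c_0>0$, independent of $\mu$, such that the following holds whenever $\limsup I(t)/t<c_0$. With positive probability from a single defector, and almost surely from full cooperation if $\mu>0$, every player eventually defects forever. Hence such a schedule is not stabilizing, and $J_\varepsilon(\mu)\ge c_0$ for all $\varepsilon<1$ and $\mu>0$.
\end{theorem}

\begin{proof}
Give a site $v$ at distance $n$ from $o$ the weight $\omega_v=(2\Delta)^{-n}$, and put $Z_t=\sum_{v\notin D_t}\omega_v$. Fix a shortest-path tree rooted at $o$. The subtree of $u$ has total weight at most $2\omega_u$.

While $o$ defects, every cooperator lies in the subtree of a cooperator whose parent defects. So $Z$ loses weight at rate at least $(1-p)k_0Z$, where $k_0=\nu ay_d/2$. Adjacent weights differ by a factor of at most $2\Delta$, so $Z$ gains weight at rate at most $2\Delta^2\nu\beta pZ$. Put $k_1=k_0+2\Delta^2\nu\beta$ and $c_0=k_0/k_1$. Then the drift of $Z$ is at most $(k_1p-k_0)Z$, and by hypothesis $f(t)=k_0t-k_1I(t)\to\infty$.

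Fix $s$ with $I(s)<s$, and let $B=\sup_{t\ge s}(f(s)-f(t))<\infty$. Let $\zeta$ be the first time from $s$ on at which $o$ cooperates. The process $e^{f(t)-f(s)}Z_t$, stopped at $\zeta$, is a nonnegative supermartingale for $t\ge s$. Since $Z_\zeta\ge1$, the conditional probability of $\zeta<\infty$ is at most $e^BZ_s$.

Choose $n$ with $e^B2^{-n}\le1/2$. As $\int_0^s(1-p)>0$ and all rates are bounded, with positive probability the whole ball of radius $n$ defects at time $s$. Then $Z_s\le2^{-n}$, so $\zeta=\infty$ with positive probability. On that event the supermartingale converges and $f\to\infty$, which forces $Z_t\to0$. Thus every site eventually defects forever.

From full cooperation with $\mu>0$, the same argument applies. The takeover is now an automorphism-invariant event of independent, identically distributed clocks, so its probability is $1$.
\end{proof}

Table~\ref{tab} collects the results.

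\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Population and growth rate & $I(t)$ needed for stability & $J_\varepsilon(\mu)$ as $\mu\to0$\\
\hline
well-mixed, $r>e_c$ & $t$ & $1$\\
$\Z^d$, $e_c<r<r_*$ & $0$ & $\mu$\\
$\Z^d$, $r_*<r<e_d$ & $\log t$ & $\mu^{1/(d+1)}$, up to $\log(1/\mu)$\\
$\Z^d$, $r>e_d$ & $t$, along a sequence of times & $1$\\
\hline
\end{tabular}
\caption{{\bf Order of the least inspection.} The lattice rows refer to the basic model with $d\ge2$, and $\varepsilon$ is small and fixed.}
\label{tab}
\end{table}

\section*{Discussion}

Chen and Szolnoki concluded that the growth capacity of a resource decides whether enforcement can save it. We have shown that in a spatial population it also decides what enforcement costs, and in the opposite direction. Once cooperative use is sustainable, the order of the cost in the basic lattice model rises with the growth rate. It changes at $e_d$, and also at a threshold $r_*$ that the well-mixed equations do not see.

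Neither space nor feedback produces the saving alone. Feedback without space gives the well-mixed bound. If instead all stocks are frozen at $y_c$, the proof of Theorem~\ref{t:rapid} applies unchanged and gives a positive average cost on every $G$. The saving arises because depletion disarms the interior of an outbreak, while slow volume growth lets a short crackdown buy a long rest.

Several questions remain. We have not treated $r=e_d$, and the case $r=r_*$ is covered only by Theorems~\ref{t:local} and~\ref{t:law} and Corollary~\ref{c:growth}(ii). We do not know whether the logarithm in Theorem~\ref{t:exp} is needed, or whether the exponent in Theorem~\ref{t:local} is sharp for some local model. Our upper bounds use immobile pools and crackdowns during which nobody adopts defection. Our lower bounds concern uniform inspection, and a regulator who can locate violations may do better.

\section*{Supporting Information}

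SI Text. Proofs for the moderately growing resource pool.

\newpage
\begin{flushleft}
{\Large\bf SI Text: Proofs for the moderately growing resource pool}
\end{flushleft}

\section{Tools}

Write $B(v,L)$ for the ball of radius $L$ around $v$. We use the following published facts. In (F1)--(F5), edges are open independently with probability $q$.

\begin{enumerate}
\item[(F1)] If $q<q_c$, the mean cluster size is finite. If $q\ge q_c$, then for every $L$ the expected number of sites at distance $L$ that are joined to $o$ inside $B(o,L)$ is at least $1/\Delta$ \cite[Theorem 1.1 and Section 1.2]{dct}.
\item[(F2)] If $q_c<1$, then $V(L)\ge cL^2$. Indeed, by the theorems of Gromov and Trofimov \cite[Theorem 5.11]{woess}, the only alternative is linear growth, which forces $q_c=1$.
\item[(F3)] If $G$ is amenable and $q>q_c$, the infinite cluster is unique \cite[Chapter 7]{lp}. By Harris' inequality, any two sites are then connected with probability at least $\vartheta^2$, where $\vartheta>0$ is the percolation probability.
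\item[(F4)] If $G$ is nonamenable and $q>q_c$, every infinite cluster almost surely has anchored expansion \cite[Corollary 1.4]{hh}. That is, all sufficiently large finite connected sets containing a given vertex have boundary at least a positive multiple of their size.
\item[(F5)] On $\Z^d$, $d\ge2$, with $q>q_c$, there is $C$ such that the probability that $v$ is connected to $o$, but only by paths longer than $C|v|$, tends to $0$ as $|v|\to\infty$ \cite[Theorem 1.1]{ap}.
\item[(F6)] Let each point of $\Z^2$ be closed with probability at most $\eta$, and let sets of points at distance greater than $n_0$ be independent. Then a given point starts an infinite open path with steps $(\pm1,-1)$, except with probability $C\eta^c$. The constants depend only on $n_0$ \cite[Theorem 4.1]{durrett}.
\end{enumerate}

In all our models, each site can be given a \emph{conversion clock} of rate $\lambda$. When it rings during a crackdown, a defector with a cooperating neighbor turns cooperator. Given a total crackdown time $T$, the clocks along a path of at most $\lambda T/2$ sites ring in order, except with probability
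\begin{equation}\label{poi}
\Prob\big(\mathrm{Poisson}(\lambda T)\le\lambda T/2\big)\le e^{-\lambda T/8}.
\end{equation}

\begin{lemma}\label{l:block}
Cut a coordinate line of $\Z^d$ into consecutive segments $Q_j$ of equal length, and cut time into epochs $k=0,1,\dots$. Let $O_{j,k}$ be events of probability at least $1-\eta$, with a dependence range $n_0$ as in (F6). Suppose that on $O_{j,k}$, if all of $Q_j$ cooperates at the start of epoch $k$, then all of $Q_{j-1}\cup Q_{j+1}$ cooperates at its end. If everybody cooperates initially, then a given segment contains a defector at the start of a given epoch with probability at most $C\eta^c$.
\end{lemma}

\begin{proof}
Call $(j,k)$ open if $O_{j,k}$ occurs or $k<0$. An infinite open path from $(j+1,k-1)$, read upward from level $0$, carries full cooperation to $Q_j$ at the start of epoch $k$. Apply (F6).
\end{proof}

The next two lemmas concern the basic model with $e_c<r<e_d$. Let $\Lambda(u)=\nu a\int_0^uY$. Give the directed edges independent \emph{passage times} $\tau_{wv}\in(0,\infty]$ with
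\[
\Prob(\tau_{wv}>u)=e^{-\Lambda(u)}.
\]
They are finite with probability $q=q(r)$. Let $\tau(w,v)$ be the least total time of a path from $w$ to $v$. When $p\equiv0$ and all stocks start at $y_c$, these are exactly the delays with which defection is transmitted. Hence
\[
m(t)=\sum_v\Prob(\tau(o,v)\le t)=\sum_v\Prob(\tau(v,o)\le t),
\]
where the second equality follows by reversing all edges. Growth from one source uses each edge in at most one direction. So the reached set has the same law as with one passage time per undirected edge, and $m(\infty)$ is the mean cluster size of bond percolation with parameter $q$.

Each defector recruits at rate at most $\Delta\nu a$. Therefore $m$ is continuous and
\begin{equation}\label{mgrow}
m(t)\le m(t+u)\le e^{\Delta\nu au}\,m(t).
\end{equation}
The expected number of self-avoiding paths from $o$ with $n$ edges and total time at most $t$ is at most $(\Delta\nu at)^n/n!$. This is at most $2^{-n}$ for $n\ge2e\Delta\nu at$, so
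\begin{equation}\label{mV}
m(t)\le V(Ct)+1 .
\end{equation}

\begin{lemma}\label{l:rest}
A rest $[s,s+S]$ can be coupled with passage times and spontaneous violations, independent of the past, as follows. Every defector $v$ at time $s+u$ has $\tau(w,v)\le u$ for some $w$ that defected at time $s$ or had a spontaneous violation by time $s+u$. Consequently
\[
\Prob(v\in D_{s+u})\le m(u)\Big(\sup_w\Prob(w\in D_s)+\mu u\Big),
\qquad\text{and for $\mu=0$,}\quad \E|D_{s+u}|\le m(u)\,\E|D_s| .
\]
A cooperator with no spontaneous violation and with all incoming passage times infinite does not defect during the rest.
\end{lemma}

\begin{proof}
Take independent unit exponential variables $E_{wv}$. Let $w$ transmit to $v$ when the integral of $\nu ay_w$, over the part of the rest in which $w$ defects, exceeds $E_{wv}$. After a time $u$ of such defection $y_w\le Y(u)$, because stocks never exceed $y_c$. So the delay is at least $\tau_{wv}=\Lambda^{-1}(E_{wv})$, which is infinite if $E_{wv}\ge\Lambda(\infty)$. Trace transmissions backward, and take a union bound over $w$.
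\end{proof}

The following inequality is the source of the lower bounds. It says that an outbreak pays only once for each unit of inspection, however far it travels.

\begin{lemma}\label{l:lower}
Start from any set of defectors, with all stocks equal to $y_c$. Let $\Prob^0$ refer to the schedule $p\equiv0$, and put $K=g+\Delta\nu\beta$. For every schedule, every $\mu\ge0$, and all $v$ and $t$,
\[
\Prob(v\in D_t)\ \ge\ e^{-KI(t)}\;\Prob^0\big(v\in D_{t-I(t)}\big).
\]
\end{lemma}

\begin{proof}
Let $h(s)=s-I(s)$ be the uninspected time. We first construct the process in a convenient way.

Spontaneous violations at $w$ occur at the points of a Poisson process of rate $\mu$ on the time scale $h$. Let $\sigma_w$ be the first point, with $\sigma_w=0$ for an initial defector. A defector can return to cooperation only at a \emph{mark} of its site. These marks are Poisson with intensity $\Delta\nu\beta p(s)$.

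Suppose that $w$ defects for the first time at time $b$. Its stock is $Y(s-b)$ for as long as this first spell lasts. During the spell it sends proposals along each outgoing edge, at the points of a Poisson process of intensity $\nu aY(u)\,du$, where $u=h(s)-h(b)$. The first point is the passage time of the edge. A proposal at time $s$ is accepted with probability $Y(s-b)/Y(u)\le1$, and an accepted proposal makes the recipient defect. This gives the transmission rate $(1-p(s))\nu aY(s-b)$ required by (\ref{rates}). Later spells use separate clocks.

We have $-\dot Y/Y\le g$ and $s-b-u=I(s)-I(b)$. So the acceptance probability is at least $e^{-g(I(s)-I(b))}$. Give each directed edge Poisson marks of intensity $gp(s)$. We can then arrange that the first proposal on an edge is accepted whenever the edge has no mark in $(b,s]$. An independent coin supplies the remaining acceptance probability.

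Now condition on all the $\sigma$'s and passage times, which are independent of the marks. With probability $\Prob^0(v\in D_{h(t)})$ there is a self-avoiding path $v_0,\dots,v_n=v$ with
\[
\sigma_{v_0}+\tau_{v_0v_1}+\dots+\tau_{v_{n-1}v_n}\le h(t).
\]
Fix such a path. At any time, call $v_j$ the \emph{leader} if $j$ is the largest index for which $v_j$ has ever defected. A site becomes leader at the start of its first spell. Call a mark \emph{fatal} if it falls on the current leader, or on the edge from the leader to its successor. Fatal marks have predictable intensity at most $Kp(s)$. So with conditional probability at least $e^{-KI(t)}$ there are none in $[0,t]$.

On this event, each leader keeps defecting until it is replaced. It is replaced at the latest by its first proposal to its successor. By induction on $j$, the leader has index at least $j$ once $h$ reaches $\sigma_{v_0}+\tau_{v_0v_1}+\dots+\tau_{v_{j-1}v_j}$. Thus $v$ becomes leader by time $t$, and it still defects at time $t$.
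\end{proof}

\section{Proof of Theorem~\ref{t:local}}

\paragraph{The schedule.}
Put $\theta=\min\{1,\kappa/(4r)\}$ and $A=\max\{1/\theta,\,4(\kappa+r)/\kappa\}$. Let $T=C_1\log(1/\mu)$, with $C_1$ fixed below, and let
\[
t_i=AT(1+\theta)^i .
\]
Let $n$ be the largest index with $t_n\le\mu^{-1/(d+2)}$, and put $S=t_n$. Then $S\ge\frac12\mu^{-1/(d+2)}$ and $n=O(\log(1/\mu))$.

The schedule repeats a cycle of length $S$. Its crackdowns are $[0,t_0]$ and $[t_i-T,t_i]$ for $1\le i\le n$. They do not overlap, because $\theta A\ge1$. The average inspection is $(A+n)T/S$, which has the claimed order. It remains to prove safety.

\paragraph{Defections in one cycle.}
Call a change from cooperation to defection a \emph{switch}. By (L2), switches at $v$ are generated by two clocks. One has rate $\mu$. The other, the \emph{temptation clock}, has rate $\Gamma$ and independent labels uniform on $[0,1]$. A temptation can act only if there is a defector within distance $R$ and the label is at most $\max_{|z-v|\le R}y_z^\gamma$.

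Call $v$ \emph{faulty} in a cycle if one of the following occurs in that cycle.
\begin{enumerate}
\item[(a)] Its clock of rate $\mu$ rings.
\item[(b)] Its temptation clock rings with a label at most $e^{-\gamma\kappa t_0/2}$.
\item[(c)] For some $0\le i\le n$, and some $w,u$ with $|w-v|\le R$ and $|u-w|\le3R$, the conversion clocks along a fixed shortest path from $u$ to $w$ fail to ring in order during $[t_i-T,t_i]$.
\end{enumerate}
The paths in (c) have bounded length. By (\ref{poi}), for small $\mu$ the probability of being faulty is at most
\[
\mu S+\Gamma Se^{-\gamma\kappa AT/2}+C(n+1)e^{-\lambda T/8}.
\]
Choose $C_1$ so that this is at most $2\mu S$ for all small $\mu$.

\emph{Claim. If $v$ switches and is not faulty, then some site within distance $4R$ of $v$ switched earlier in the same cycle.}

Suppose not. By (L3), the switch occurs at a time $t\in[t_i,t_{i+1}]$ with $0\le i<n$. Since (a) does not occur, it is caused by a temptation, so just before $t$ there is a defector $w$ with $|w-v|\le R$. As $w$ has not switched, it has defected throughout $[0,t)$.

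Let $|u-w|\le3R$, and suppose that $u$ cooperated at some time in $[0,t_i-T]$. Having no switch, it still cooperated at time $t_i-T$. Since (c) does not occur, $w$ would then cooperate at time $t_i$, which is impossible. So all players within distance $3R$ of $w$ defected throughout $[0,t_i-T]$.

Every pool $z$ with $|z-v|\le R$ lies within $2R$ of $w$. By (L1),
\[
\log y_z(t)\le-\kappa(t_i-T)+r(t-t_i+T)\le-\kappa t_i+(\kappa+r)T+r\theta t_i\le-\kappa t_i/2 .
\]
The label of the temptation is therefore at most $e^{-\gamma\kappa t_0/2}$, so (b) occurs. This contradiction proves the claim.

A \emph{chain} from $v$ is a sequence of $L$ temptation rings within the cycle, at decreasing times, starting at $v$ and moving by at most $4R$ at each step. Take $L=\lceil C_2S\rceil$ with $C_2=1+2e\Gamma(8R+1)^d$. The expected number of chains from $v$ is at most $(\Gamma(8R+1)^dS)^L/L!\le2^{-S}$. Iterating the claim shows that $v$ does not switch in the cycle unless there is a chain from $v$ or a faulty site within distance $4RL$ of $v$. These conditions involve only the clocks, and not the state at the start of the cycle.

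\paragraph{Erosion of old outbreaks.}
Take segments $Q_j$ of $\ell=\lceil S\rceil$ sites on a line through the site of interest. Let an epoch consist of $\lceil4\ell/(\lambda T)\rceil$ cycles, so that it contains a crackdown time of at least $4\ell/\lambda$. Let $O_{j,k}$ be the event that the following both hold in epoch $k$.
\begin{itemize}
\item In every cycle, no chain starts in $Q_{j-1}\cup Q_j\cup Q_{j+1}$, and no site within distance $4RL$ of this set is faulty.
\item During the crackdowns, the conversion clocks ring in order along $Q_{j+1}$ and along $Q_{j-1}$, in each case moving away from $Q_j$.
\end{itemize}
On $O_{j,k}$ there is no switch in the three segments, so the implication required by Lemma~\ref{l:block} holds. The event depends only on clocks in epoch $k$ within distance $CS$ of $Q_j$. Hence the dependence range is bounded as $\mu\to0$. Since $\mu S^{d+2}\le1$, the failure probability is at most
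\[
\eta=C\,\frac ST\big(S^d\cdot\mu S+S2^{-S}\big)+2e^{-\ell/2}\ \longrightarrow\ 0\qquad(\mu\to0).
\]

Suppose $Q_j$ cooperates at the start of epoch $k$ and $O_{j,k}$ occurs. Then $Q_j$ cooperates throughout that epoch. By Lemma~\ref{l:block}, a given site therefore defects at a given time with probability at most $C\eta^c+\eta$, which is below $\varepsilon$ for small $\mu$.

If the system is started inside an epoch, extend it back to the start of that epoch with full cooperation and constant stocks. Conditions (L1)--(L3) still hold, so the same bound applies. \qed

\section{Proof of Theorem~\ref{t:law}}

\paragraph{Lower bound.}
Sum Lemma~\ref{l:lower} over $v$ and use (\ref{mgrow}):
\[
M(t)\ge e^{-KI(t)}\,m(t-I(t))\ge e^{-(K+\Delta\nu a)I(t)}\,m(t).
\]
This proves (a).

\paragraph{The schedule.}
If $m$ is bounded, $p\equiv0$ proves (b). Assume that $m$ is unbounded. By (F1), $q_c\le q<1$, so $V(L)\ge cL^2$ by (F2).

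Put $\delta=(1-q)^\Delta$ and $\rho=2/\delta^2$. For $k=1,2,\dots$, use a rest of length $S_k$ followed by a crackdown of length $T_k$, where
\[
\log m(S_k)=\rho^k,\qquad T_k=A\rho^k ,
\]
and $A\ge8(\rho+3)/\lambda$ is a large constant. There is no inspection in the first rest. Between the end of rest $k$ and the end of rest $k+1$ we have $t\ge S_k$, so
\[
I(t)\le2A\rho^k\le2A\log m(t).
\]

\paragraph{The effect of a crackdown.}
Use Lemma~\ref{l:rest}, with fresh passage times in each rest. Let $H_0=\{o\}$, and let $H_k$ be the set of sites within passage time $S_k$ of $H_{k-1}$ in rest $k$. All defectors up to the end of crackdown $k$ lie in $H_k$, and
\[
\E|H_k|\le\prod_{i\le k}m(S_i)\le e^{2\rho^k}.
\]
Call a site \emph{$k$-sheltered} if all its incoming passage times are infinite in the first $k$ rests. Sites are $k$-sheltered independently, with probability $\delta^k$. A $k$-sheltered site that starts as a cooperator still cooperates during crackdown $k$.

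Put $L=\lfloor\lambda T_k/2\rfloor$. If $v$ defects at the end of crackdown $k$, then $v\in H_k$ and one of two things happens.

The first possibility is that $B(v,L)$ contains a $k$-sheltered site other than $o$, but the conversion clocks fail along a shortest path from the nearest such site to $v$. These clocks are independent of the passage times. By (\ref{poi}), the expected number of such $v$ is at most $e^{-\lambda T_k/8}\,\E|H_k|$.

The second possibility is that $B(v,L)$ contains no such site. This event depends only on edges pointing to sites of $B(v,L)$. The event that $H_k$ meets $B(v,L+1)$ depends only on the other edges, as one sees by stopping a path at its first visit to $B(v,L+1)$. The two events are thus independent. Summing over $v$, the expected number of such $v$ is at most
\[
\E|H_k|\;V(L+1)\,(1-\delta^k)^{V(L)-1}\le C\,\E|H_k|\;\delta^{-k}e^{-\delta^kV(L)/2}.
\]
Here we used $V(L+1)\le(\Delta+1)V(L)$ and $xe^{-x/2}\le1$.

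Now $\delta^{-k}\le\rho^k\le T_k/A$, and
\begin{equation}\label{many}
\delta^kV(L)\ge c\,\delta^kT_k^2\ge cA\,2^k\,T_k .
\end{equation}
So for large $A$ the second contribution is also at most $Ce^{-\lambda T_k/8}\,\E|H_k|$.

The next rest multiplies the mean number of defectors by at most $m(S_{k+1})=e^{\rho^{k+1}}$, and a crackdown does not increase it. From the end of crackdown $k$ to the end of crackdown $k+1$ we therefore have
\[
M(t)\le C\exp\big(2\rho^k+\rho^{k+1}-\lambda T_k/8\big)\le Ce^{-\rho^k}.
\]
This proves (b), and shows that $M(t)\to0$.

\paragraph{Restoration.}
Under the initial condition in (c), sites are initially cooperative and $k$-sheltered independently, with probability $x_0\delta^k$. By (\ref{poi}) and (\ref{many}), for large $k$ any given site defects at the end of crackdown $k$ with probability at most
\[
(1-x_0\delta^k)^{V(L)}+e^{-\lambda T_k/8}\le2e^{-\lambda T_k/8}.
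\]
A site that defects at some time in rest $k+1$ or crackdown $k+1$ defects at the end of that rest. By Lemma~\ref{l:rest}, this has probability at most $2e^{\rho^{k+1}-\lambda T_k/8}$, which is summable. By the Borel--Cantelli lemma, each site eventually cooperates forever. Its stock is positive and then converges to $y_c$. \qed

\section{Proof of Corollary~\ref{c:growth}}

Part (i) follows from (F1). The upper bounds in (ii) and (iii) follow from Theorem~\ref{t:law}(b) and (\ref{mV}). By Theorem~\ref{t:law}(a), it remains to bound $m$ from below.

Use undirected passage times, and call an edge open if its time is finite. Let $N(n)$ be the expected number of sites joined to $o$ by an open path of at most $n$ edges. Since $Y$ decays exponentially, the passage time of an open edge has a finite mean $\bar\tau$. Condition on the open edges and apply Markov's inequality to one such path for each site. This gives
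\[
m(2\bar\tau n)\ge N(n)/2 .
\]

For (ii), a self-avoiding path inside $B(o,L)$ has fewer than $V(L)$ edges. Summing (F1) over the spheres of radius $1,\dots,L$ gives $N(V(L))\ge L/\Delta$. If $V$ grows polynomially, it follows that $m(t)\ge t^c$ for large $t$.

For (iii), suppose that $V$ does not grow subexponentially. By submultiplicativity, $V(n)\ge e^{\xi n}$ for some $\xi>0$ and all $n$. We show that $N$, and hence $m$, grows exponentially.

If $G$ is nonamenable, apply (F4) to the balls of an infinite cluster in its own graph distance. Their sizes eventually increase by a fixed factor at each step. As $o$ lies in an infinite cluster with positive probability, $N$ grows exponentially.

If $G$ is amenable, choose $L$ with $e^{\xi L}\vartheta^2/2>1$. By (F3) and transitivity, there is $n_L$ such that any two sites within distance $L$ are joined by an open path of at most $n_L$ edges with probability at least $\vartheta^2/2$. Harris' inequality then gives
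\[
N(jn_L)\ge V(jL)\,(\vartheta^2/2)^j\ge\big(e^{\xi L}\vartheta^2/2\big)^j . \qed
\]

\section{Proof of Theorem~\ref{t:exp}}

\paragraph{Upper bounds.}
Let each epoch be a rest of length $S\le1/\mu$ followed by a crackdown of length $T$. Take segments of $\ell=\lfloor\lambda T/4\rfloor$ sites. Let $O_{j,k}$ be the event that the following both hold in epoch $k$.
\begin{itemize}
\item During the rest, some site of $Q_j$ has no spontaneous violation and only infinite incoming passage times.
\item During the crackdown, the conversion clocks ring in order from left to right along $Q_j\cup Q_{j+1}$, and from right to left along $Q_{j-1}\cup Q_j$.
\end{itemize}
If $Q_j$ starts the epoch cooperating, the site in the first condition survives the rest by Lemma~\ref{l:rest}. It then converts both neighboring segments. The events have a bounded dependence range. They fail with probability at most
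\[
\big(1-(1-q)^{2d}/e\big)^{\ell}+2e^{-\lambda T/8}\le Ce^{-cT}.
\]
By Lemma~\ref{l:block}, each site defects at the start of each epoch with probability at most $Ce^{-cT}$. By Lemma~\ref{l:rest}, at all times
\begin{equation}\label{safe}
\Prob(v\in D_t)\le m(S)\big(Ce^{-cT}+\mu S\big).
\end{equation}
Starting inside a rest only shortens the first rest. Starting inside a crackdown changes nothing until the next rest. So (\ref{safe}) holds for every starting time.

If $r<r_*$, take $S=\varepsilon/(2m(\infty)\mu)$ and a sufficiently large constant $T$. If $r>r_*$, then $m(S)\le CS^d$ for $S\ge1$ by (\ref{mV}). In that case take $S=c(\varepsilon/\mu)^{1/(d+1)}$ with $c$ small, and $T=C\log(1/\mu)$ with $C$ large. In both cases (\ref{safe}) is at most $\varepsilon$ for small $\mu$. The average inspection is at most $T/S$, which has the stated order.

\paragraph{Lower bounds.}
Let $\pi(S)$ be the probability that $o$ defects at time $S$, starting from full cooperation with $p\equiv0$. It is nondecreasing in $S$. Put
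\[
S=1/\mu\quad\text{if } r<r_*,\qquad S=\mu^{-1/(d+1)}\quad\text{if } r>r_* .
\]
We claim that $\pi(S)\ge\pi_0$ for a constant $\pi_0>0$ and all small $\mu$. In the first case, spontaneous violations at $o$ alone give $\pi(S)\ge1-1/e$.

In the second case, choose $u_0$ with $\Prob(\tau_{wv}\le u_0)>q_c$. Apply (F3) and (F5) to the undirected edges with passage time at most $u_0$. For all large $|v|$ we get
\[
\Prob\big(\tau(v,o)\le Cu_0|v|\big)\ge c .
\]
Let $L=S/(2Cu_0)$, and let $X$ count the sites $v\in B(o,L)$ with $\tau(v,o)\le S/2$. Then $X\le V(L)$ and $\E X\ge cV(L)$. So $X\ge cS^d$ with probability at least $c$. A spontaneous violation at any of these sites before time $S/2$ makes $o$ defect by time $S$. Hence
\[
\pi(S)\ge\E\big[1-e^{-\mu XS/2}\big]\ge c\big(1-e^{-c\mu S^{d+1}}\big),
\]
and the claim follows from $\mu S^{d+1}=1$.

Now let $\varepsilon<\pi_0/e$, and take any $\varepsilon$-safe schedule. Let $I_*$ be its total inspection in a window $[s,s+2S]$. Start the system from full cooperation at time $s$. If $I_*\le S$, Lemma~\ref{l:lower} gives
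\[
\varepsilon\ge e^{-KI_*}\,\pi(2S-I_*)\ge e^{-KI_*}\pi_0 ,
\]
so $I_*\ge1/K$. For small $\mu$ we have $S\ge1/K$, so $I_*\ge1/K$ holds for every window. Summing over consecutive windows gives $J_\varepsilon(\mu)\ge1/(2KS)$, which is the stated lower bound in both cases. \qed

\end{document}
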